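\documentclass[12pt,oneside]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\proj}{\mathbf{proj}}
\newcommand{\dual}[1]{\left\langle #1\right\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\Large\bf A short convergence proof for the accelerated multiobjective primal-dual flow and its discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luo, Shu and Yang [arXiv:2511.02751, 2025] introduced an accelerated primal-dual flow for linearly constrained convex multiobjective optimization. They proved that the feasibility violation and the objective gap decay exponentially along the flow, and at the rates $\mathcal O(1/k)$ (convex case) and $\mathcal O(1/k^2)$ (strongly convex case) along an implicit-explicit scheme. We give a short, self-contained proof. A comparison with one fixed feasible point shows that the objective gap satisfies an exact penalty inequality on the whole space. The rates then follow by maximizing the Lyapunov estimate over a fixed compact set, with no bound on the trajectory and no use of the Pareto front. The continuous and discrete Lyapunov estimates come from a single one-step inequality. The original constants are recovered, apart from one step size constant that needs a correction.
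\end{abstract}

\section{Introduction}
\label{sec:intro}
Consider the linearly constrained multiobjective optimization problem
\begin{equation}\label{eq:lcmop}\tag{LCMOP}
\min_{x\in\R^n}\,F(x)=(f_1(x),\dots,f_m(x))^\top\quad\text{s.t. }Ax=b,
\end{equation}
with smooth convex objectives, $A\in\R^{r\times n}$, $b\in\R^r$ and $\Omega:=\{x:Ax=b\}\neq\emptyset$. The quality of a point $x\in\R^n$ is measured by the feasibility violation $\nm{Ax-b}$ and the objective gap
\begin{equation}\label{eq:U}
U(x):=\sup_{z\in\Omega}h(x;z),\qquad h(x;z):=\min_{1\le j\le m}[f_j(x)-f_j(z)].
\end{equation}
Both vanish exactly when $x$ is weakly Pareto optimal, that is, when $x\in\Omega$ and no $z\in\Omega$ has $F(z)<F(x)$ in every component.

For this problem, Luo, Shu and Yang \cite{LSY} proposed the accelerated multiobjective primal-dual flow
\begin{equation}\label{eq:ampd}\tag{AMPD}
\left\{
\begin{aligned}
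&\gamma x''+(\mu+\gamma)x'+A^\top\xi+\proj_{C(x)}(\beta x'-\gamma x''-A^\top\xi)=0,\\
&\theta\xi'=A(x+x')-b.
\end{aligned}
\right.
\end{equation}
Here $C(x)$ is the convex hull of $\nabla f_1(x),\dots,\nabla f_m(x)$, the number $\mu\ge0$ is a common convexity parameter, $\theta'=-\theta$, $\gamma'=\mu-\gamma$ and $\beta+\gamma+\mu>0$. Their main result \cite[Theorems 4.1, 4.2, 5.2 and Corollary 5.1]{LSY} is that
\begin{equation}\label{eq:main}
\nm{Ax(t)-b}+|U(x(t))|=\mathcal O(e^{-t}),\qquad
\nm{Ax_k-b}+|U(x_k)|=\mathcal O(\theta_k),
\end{equation}
with explicit constants. The sequence $\{x_k\}$ comes from an implicit-explicit scheme, for which $\theta_k=\mathcal O(1/k)$ if $\mu=0$ and $\theta_k=\mathcal O(1/k^2)$ if $\mu>0$. The purpose of this paper is to give a simpler proof of \eqref{eq:main}.

\subsection{Single objective optimization problems}
For $m=1$, the model \eqref{eq:ampd} is the flow of Luo \cite{Luo}, which is related to the earlier dynamics of Zeng et al.\ \cite{ZLC}. In this case it takes only a few lines to pass from a Lyapunov estimate to the rates. A saddle point $(x^*,\xi^*)$ gives the exact penalty inequality
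\begin{equation}\label{eq:scalar}
f(x)-f(x^*)\ge-\nm{\xi^*}\nm{Ax-b}\quad\forall\,x\in\R^n,
\end{equation}
and one maximizes the Lagrangian gap over a ball of multipliers; see Xu \cite[Lemmas 2.2 and 2.3]{Xu}. We will carry this argument over to several objectives.

\subsection{Multiobjective optimization problems}
On $\Omega$, the function $U$ is a merit function studied by Tanabe et al.\ \cite{TFYmerit}. Lyapunov functions built on $h(x;z)$ were used to analyze acceleration by Tanabe et al.\ \cite{TFYapg}, Sonntag and Peitz \cite{SP1,SP2}, and Luo et al.\ \cite{LTY}. The usual way to reach $U$ is to confine the trajectory to a level set, and then to express the supremum in \eqref{eq:U} through the corresponding part of the weak Pareto front. A recent unconstrained instance is the work of Jiang and Luo \cite{JL}.

The proof in \cite{LSY}, which is the only proof of \eqref{eq:main} that we know, takes this route. It applies the Lyapunov estimate three times. The first application bounds the trajectory. The second uses test points that move with the trajectory and gives the feasibility rate. The third bounds $U$ from above through the Pareto front, under an existence hypothesis \cite[Assumption 3 and Lemma 2.4]{LSY}. A lower bound on $U$, valid on bounded sets, finishes the argument. Our proof differs as follows.
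\begin{itemize}
\item {\bf Global exact penalty} Lemma~\ref{lem:gap} extends \eqref{eq:scalar} to $U$, on all of $\R^n$, and restricts the supremum in \eqref{eq:U} to a compact set that does not depend on $x$. Both rates then follow from one maximization. The trajectory bound, the moving test points, the Pareto front representation and its hypothesis are no longer needed.
\item {\bf One inequality for the flow and the scheme} A symmetry of the dynamics moves the test pair of the Lyapunov function to the origin. The objectives then enter the Lyapunov analysis only through Lemma~\ref{lem:step}, which serves the scheme directly and the flow in the limit of small steps. We need no formula for the derivative of a minimum, such as \cite[Lemma 4.12]{SP1}.
\end{itemize}

Several ingredients are borrowed. The Lyapunov function, the two estimates that are added in Lemma~\ref{lem:step}, the comparison of a point with its projection onto $\Omega$, and the telescoping in Corollary~\ref{cor:theta} are all in \cite{LSY}. The domination argument in Lemma~\ref{lem:gap} is the familiar reason why level-bounded objectives have a bounded weak Pareto set; see Deng \cite{Deng} for results of that kind. What we add is its use at infeasible points, where it replaces the a priori analysis of the dynamics. No result from the papers cited above is assumed in the proofs.

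\subsection{Organization}
Section~\ref{sec:pre} contains the two lemmas. Sections~\ref{sec:flow} and~\ref{sec:rate} treat the flow, and Section~\ref{sec:scheme} treats the scheme. Section~\ref{sec:const}, which is not needed for \eqref{eq:main}, compares the constants with those of \cite{LSY}. Section~\ref{sec:conc} concludes.

\section{Preliminary}
\label{sec:pre}
\subsection{Notation}
We use the Euclidean inner product and norm, and read inequalities between vectors componentwise. With $A^+$ the Moore--Penrose inverse, $Px:=x-A^+(Ax-b)$ is the projection of $x$ onto $\Omega$. Our standing hypotheses are the first two of the three in \cite{LSY}.
\begin{assum}\label{as:smooth}
Each $f_j:\R^n\to\R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0\le\mu\le L$ and $L>0$.
\end{assum}
\begin{assum}\label{as:level}
Each $f_j$ has bounded sublevel sets.
\end{assum}
Subtracting the quadratic lower bound for $f_j(w)$ from the quadratic upper bound for $f_j(u)$, both taken at $y$, gives the standard three-point inequality
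\begin{equation}\label{eq:three}
f_j(u)-f_j(w)\le\dual{\nabla f_j(y),u-w}+\frac L2\nm{u-y}^2-\frac\mu2\nm{w-y}^2.
\end{equation}
Its counterpart for the squared norm is the identity
\begin{equation}\label{eq:id}
\frac12\nm u^2-\frac12\nm w^2=\dual{y,u-w}+\frac12\nm{u-y}^2-\frac12\nm{w-y}^2.
\end{equation}
Write $C(y;d):=\argmax_{q\in C(y)}\dual{q,d}$. For any $c>0$, the variational inequality that characterizes a projection says that
\begin{equation}\label{eq:proj}
q=\proj_{C(y)}(q+cd)\quad\Longleftrightarrow\quad q\in C(y;d).
\end{equation}

\subsection{Exact penalty inequality}
Fix any $\bar x\in\Omega$ and set
\[
K:=\bigcup_{j=1}^m\{x\in\R^n:f_j(x)\le f_j(\bar x)\},\qquad
M:=\nm{A^+}\max_{x\in K,\;1\le j\le m}\nm{\nabla f_j(Px)}.
\]
The set $K$ contains $\bar x$ and is compact by Assumption~\ref{as:level}, so $M$ is finite. A point outside $K$ is worse than $\bar x$ in every objective. We apply this fact once to each argument of $h$.

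\begin{lemma}\label{lem:gap}
For every $x\in\R^n$,
\[
U(x)=\max_{z\in K\cap\Omega}h(x;z)\ge-M\nm{Ax-b}.
\]
\end{lemma}
\begin{proof}
If $z\notin K$, then $h(x;z)<h(x;\bar x)$. Since $\bar x$ lies in the compact set $K\cap\Omega$, this gives the equality. If $x\notin K$, then $U(x)\ge h(x;\bar x)>0$. If $x\in K$, then by convexity
\[
U(x)\ge h(x;Px)\ge\min_j\dual{\nabla f_j(Px),A^+(Ax-b)}\ge-M\nm{Ax-b}.\qedhere
\]
\end{proof}

\subsection{One-step inequality}
The second lemma uses only Assumption~\ref{as:smooth}.
\begin{lemma}\label{lem:step}
Suppose that $F(0)=0$, and write $h(x):=h(x;0)=\min_jf_j(x)$. Let $x,y,v\in\R^n$, $\alpha>0$, $q\in C(y;v-x)$ and $x^+:=(x+\alpha v)/(1+\alpha)$. Then
\[
(1+\alpha)h(x^+)-h(x)\le\alpha\dual{q,v}-\frac{\alpha\mu}2\nm y^2+\frac{(1+\alpha)L}2\nm{x^+-y}^2.
\]
\end{lemma}
\begin{proof}
Choose $i$ with $f_i(x)=h(x)$. As $x^+-x$ is a positive multiple of $v-x$, we have $\dual{\nabla f_i(y),x^+-x}\le\dual{q,x^+-x}$. As $q\in C(y)$, some $j$ has $\dual{\nabla f_j(y),x^+}\le\dual{q,x^+}$. By \eqref{eq:three},
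\begin{align*}
h(x^+)-h(x)&\le f_i(x^+)-f_i(x)\le\dual{q,x^+-x}+\frac L2\nm{x^+-y}^2,\\
h(x^+)&\le f_j(x^+)-f_j(0)\le\dual{q,x^+}+\frac L2\nm{x^+-y}^2-\frac\mu2\nm y^2.
\end{align*}
Add $\alpha$ times the second line to the first, and use $(1+\alpha)x^+-x=\alpha v$.
\end{proof}

\section{Accelerated Multiobjective Primal-Dual Flow}
\label{sec:flow}
\subsection{Continuous model}
Let $q$ denote the projection in \eqref{eq:ampd}. By the first equation there, the point being projected is $q+(\beta+\gamma+\mu)x'$. Hence \eqref{eq:proj} and the substitution $v=x+x'$ turn the flow into
\begin{equation}\label{eq:flow}
\left\{
\begin{aligned}
\theta\xi'&=Av-b,\\
x'&=v-x,\\
\gamma v'&=\mu(x-v)-A^\top\xi-q,\qquad q\in C(x;v-x),
\end{aligned}
\right.
\end{equation}
with $\theta'=-\theta$ and $\gamma'=\mu-\gamma$. This is the form for which \cite{LSY} states its theorems. The initial data $x_0,v_0,\xi_0$ and $\gamma_0,\theta_0>0$ are arbitrary. A \emph{global solution} is a locally absolutely continuous triple $(x,v,\xi)$ on $[0,\infty)$ that satisfies \eqref{eq:flow} almost everywhere.

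\subsection{Normalization}
\label{sec:normal}
For a test pair $(z,\zeta)\in\Omega\times\R^r$, the Lyapunov function of \cite{LSY} is
\begin{equation}\label{eq:E}
\E(z,\zeta):=h(x;z)+\dual{\zeta,Ax-b}+\frac\gamma2\nm{v-z}^2+\frac\theta2\nm{\xi-\zeta}^2.
\end{equation}
A subscript $t$ or $k$ indicates the time or the iteration at which it is evaluated.

Given $(z,\zeta)$, replace $x,v,\xi,q,b$ by $x-z,\ v-z,\ \xi-\zeta,\ q+A^\top\zeta,\ 0$, and replace $f_j$ by
\[
u\mapsto f_j(z+u)-f_j(z)+\dual{\zeta,Au}.
\]
This preserves Assumption~\ref{as:smooth} and the quantities $v-x$, $Av-b$ and $A^\top\xi+q$. All gradients are shifted by the same vector $A^\top\zeta$, so the condition on $q$ is preserved too. Thus \eqref{eq:flow} keeps its form, while \eqref{eq:E} becomes the Lyapunov function of the new system at the test pair $(0,0)$. To prove that $\E$ decays under Assumption~\ref{as:smooth}, we may therefore suppose that
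\begin{equation}\label{eq:normal}
b=0,\qquad F(0)=0,\qquad \E=h(x)+\frac\gamma2\nm v^2+\frac\theta2\nm\xi^2.
\end{equation}

\subsection{Lyapunov analysis}
\begin{theorem}\label{thm:lyap}
Every global solution of \eqref{eq:flow} satisfies $\E_t(z,\zeta)\le e^{-t}\E_0(z,\zeta)$ for all $t\ge0$ and $(z,\zeta)\in\Omega\times\R^r$.
\end{theorem}
\begin{proof}
Assume \eqref{eq:normal}. Since $h$ is locally Lipschitz, $h\circ x$ and $\E$ are locally absolutely continuous. Fix $t$ at which \eqref{eq:flow} holds and $h\circ x$ is differentiable. Apply Lemma~\ref{lem:step} with $y=x$, divide by $\alpha$ and let $\alpha\downarrow0$. Because $x^+=x(t+\alpha)+o(\alpha)$ and $\nm{x^+-x}^2=\mathcal O(\alpha^2)$, we obtain the first line below. The other two are read off from \eqref{eq:flow}:
\begin{align*}
(h\circ x)'+h(x)&\le\dual{q,v}-\frac\mu2\nm x^2,\\
\Big(\frac\gamma2\nm v^2\Big)'+\frac\gamma2\nm v^2&=\frac\mu2\nm v^2+\dual{\mu(x-v)-A^\top\xi-q,v},\\
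\Big(\frac\theta2\nm\xi^2\Big)'+\frac\theta2\nm\xi^2&=\dual{\xi,Av}.
\end{align*}
Their sum is $\E'+\E\le-\frac\mu2\nm{v-x}^2\le0$. This holds for almost every $t$, so $e^t\E_t$ is nonincreasing.
\end{proof}

\section{Rate of Convergence}
\label{sec:rate}
For $\rho\ge0$, define the following finite constants, which depend only on the problem, $\bar x$ and the initial data:
\begin{equation}\label{eq:B}
B(\rho):=\max_{z\in K\cap\Omega,\;\nm\zeta\le\rho}\E_0(z,\zeta),\qquad
c_1:=B(M+1),\qquad c_2:=\max\{B(0),Mc_1\}.
\end{equation}
The next lemma concerns a single point, so it applies to the flow and the scheme alike.

\begin{lemma}\label{lem:rate}
Let $x\in\R^n$ and $\varepsilon>0$ satisfy
\begin{equation}\label{eq:hyp}
h(x;z)+\dual{\zeta,Ax-b}\le\varepsilon\,\E_0(z,\zeta)\quad\forall\,(z,\zeta)\in\Omega\times\R^r.
\end{equation}
Then $\nm{Ax-b}\le c_1\varepsilon$ and $|U(x)|\le c_2\varepsilon$.
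\end{lemma}
\begin{proof}
Maximize \eqref{eq:hyp} over $z\in K\cap\Omega$ and $\nm\zeta\le\rho$. By Lemma~\ref{lem:gap},
\[
(\rho-M)\nm{Ax-b}\le U(x)+\rho\nm{Ax-b}\le\varepsilon B(\rho).
\]
The choice $\rho=M+1$ gives the first bound. Then $\rho=0$ gives $-Mc_1\varepsilon\le U(x)\le B(0)\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:flow}
Under Assumptions~\ref{as:smooth} and~\ref{as:level}, every global solution of \eqref{eq:flow} satisfies
\[
\nm{Ax(t)-b}\le c_1e^{-t},\qquad |U(x(t))|\le c_2e^{-t}\qquad\forall\,t\ge0.
\]
\end{theorem}
\begin{proof}
Dropping the two squares from $\E_t$ in Theorem~\ref{thm:lyap} gives \eqref{eq:hyp} with $\varepsilon=e^{-t}$.
\end{proof}

\section{Accelerated Multiobjective Primal-Dual Method}
\label{sec:scheme}
\subsection{Numerical scheme}
Given a step size $\alpha_k>0$, put
\[
y_k=\frac{x_k+\alpha_kv_k}{1+\alpha_k},\quad
\widehat\xi_k=\xi_k+\frac{\alpha_k}{\theta_k}(Av_k-b),\quad
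\theta_{k+1}=\frac{\theta_k}{1+\alpha_k},\quad
\gamma_{k+1}=\frac{\gamma_k+\mu\alpha_k}{1+\alpha_k}.
\]
The implicit-explicit scheme of \cite{LSY} is
\begin{equation}\label{eq:scheme}
\left\{
\begin{aligned}
\theta_k(\xi_{k+1}-\xi_k)&=\alpha_k(Av_{k+1}-b),\\
(1+\alpha_k)x_{k+1}&=x_k+\alpha_kv_{k+1},\\
\gamma_k(v_{k+1}-v_k)&=\alpha_k\big[\mu(y_k-v_{k+1})-A^\top\widehat\xi_k-q_k\big],\qquad q_k\in C(y_k;v_{k+1}-x_k),
\end{aligned}
\right.
\end{equation}
under the step size condition
\begin{equation}\label{eq:step}
\alpha_k^2\Big(\frac{L\theta_k}{1+\alpha_k}+\nm A^2\Big)\le\gamma_k\theta_k.
\end{equation}
In \cite{LSY}, $q_k$ is written as the projection onto $C(y_k)$ of either of the points
\begin{gather*}
\mu(y_k-v_{k+1})+\frac{\gamma_k}{\alpha_k}(x_{k+1}-x_k-v_{k+1}+v_k)-A^\top\widehat\xi_k,\\
\mu(y_k-x_k)+\frac{\gamma_k}{\alpha_k}(v_k-x_k)-A^\top\widehat\xi_k.
\end{gather*}
The second choice is explicit and defines the algorithm AMPD-QP. By the three equations in \eqref{eq:scheme}, these points equal $q_k+c(v_{k+1}-x_k)$ with $c=\gamma_k/(1+\alpha_k)$ and $c=\mu+\gamma_k/\alpha_k$, respectively. So \eqref{eq:proj} shows that both descriptions agree with \eqref{eq:scheme}.

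\subsection{Discrete Lyapunov analysis}
\begin{theorem}\label{thm:lyap-k}
If \eqref{eq:scheme} and \eqref{eq:step} hold, then $(1+\alpha_k)\E_{k+1}(z,\zeta)\le\E_k(z,\zeta)$ for all $(z,\zeta)\in\Omega\times\R^r$.
\end{theorem}
\begin{proof}
The substitution of Section~\ref{sec:normal} sends $y_k,\widehat\xi_k$ to $y_k-z,\widehat\xi_k-\zeta$ and preserves \eqref{eq:scheme}, so assume \eqref{eq:normal}. Omit the index $k$, mark the index $k+1$ by a plus sign, and put $d=v^+-v$. Then $x^+-y=\alpha d/(1+\alpha)$ and $\xi^+-\widehat\xi=\alpha Ad/\theta$. We have
\begin{align*}
(1+\alpha)h(x^+)-h(x)&\le\alpha\dual{q,v^+}-\frac{\alpha\mu}2\nm y^2+\frac{L\alpha^2}{2(1+\alpha)}\nm d^2,\\
\frac{\gamma+\alpha\mu}2\nm{v^+}^2-\frac\gamma2\nm v^2&\le-\alpha\big\langle q+A^\top\widehat\xi,v^+\big\rangle+\frac{\alpha\mu}2\nm y^2-\frac\gamma2\nm d^2,\\
\frac\theta2\nm{\xi^+}^2-\frac\theta2\nm\xi^2&\le\alpha\big\langle\widehat\xi,Av^+\big\rangle+\frac{\alpha^2\nm A^2}{2\theta}\nm d^2.
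\end{align*}
The first line is Lemma~\ref{lem:step}. For the second, apply \eqref{eq:id} with $(u,w,y)$ replaced by $(v^+,v,v^+)$ and by $(v^+,y,v^+)$, add with the weights $\gamma$ and $\alpha\mu$, and use $\gamma d+\alpha\mu(v^+-y)=-\alpha(q+A^\top\widehat\xi)$. For the third, apply \eqref{eq:id} to $(\xi^+,\xi,\widehat\xi)$ and use $\theta(\xi^+-\xi)=\alpha Av^+$. In each of these two lines, one nonpositive term has been dropped.

The left sides add up to $(1+\alpha)\E^+-\E$. On the right only the multiples of $\nm d^2$ survive, and their sum is nonpositive by \eqref{eq:step}.
\end{proof}

\subsection{Convergence rate estimate}
\begin{theorem}\label{thm:scheme}
Under Assumptions~\ref{as:smooth} and~\ref{as:level}, the iterates of \eqref{eq:scheme} with \eqref{eq:step} satisfy
\[
\nm{Ax_k-b}\le c_1\theta_k/\theta_0,\qquad |U(x_k)|\le c_2\theta_k/\theta_0\qquad\forall\,k\ge0.
\]
\end{theorem}
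\begin{proof}
By Theorem~\ref{thm:lyap-k}, $\E_k/\theta_k$ is nonincreasing. Hence $x_k$ satisfies \eqref{eq:hyp} with $\varepsilon=\theta_k/\theta_0$.
\end{proof}

Let $\gamma_{\min}:=\min\{\mu,\gamma_0\}$ and $\gamma_{\max}:=\max\{\mu,\gamma_0\}$. Take any
\begin{equation}\label{eq:abar}
\bar\alpha\ge\sqrt{\gamma_{\max}}\,\big(L+\nm A^2/\theta_0\big)^{-1/2},
\end{equation}
and set $\beta_0:=2+\sqrt{\bar\alpha}$.

\begin{corollary}\label{cor:theta}
If $\alpha_k^2(L\theta_k+\nm A^2)=\gamma_k\theta_k$ for all $k$, then Theorem~\ref{thm:scheme} applies, and for $k\ge1$,
\begin{align}
\frac{\theta_k}{\theta_0}&\le\max\left\{\frac{2\nm A}{\sqrt{\gamma_0\theta_0}\,k},\ \frac{4L\beta_0^2}{\gamma_0k^2}\right\},\label{eq:convex}\\
\frac{\theta_k}{\theta_0}&\le\max\left\{\frac{4\beta_0^2\nm A^2}{\gamma_{\min}\theta_0k^2},\ \exp\left(-\frac{k\ln(1+\bar\alpha)}{2\bar\alpha\sqrt{L/\gamma_{\min}}}\right)\right\}\quad\text{if }\mu>0.\label{eq:strong}
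\end{align}
\end{corollary}
\begin{proof}
The step size rule implies \eqref{eq:step}. Put $\tau_i=\theta_0/\theta_i\ge1$, $a=\nm A/\sqrt{\theta_0}$ and $\kappa=\bar\alpha/\ln(1+\bar\alpha)$. Then $\tau_{i+1}=(1+\alpha_i)\tau_i$ and $\gamma_i=\gamma_0/\tau_i+\mu(1-1/\tau_i)$, and the rule reads $\gamma_i=\alpha_i^2(a^2\tau_i+L)$. Therefore $\alpha_i\le\bar\alpha$ and
\[
\max\big\{\sqrt{\gamma_0/\tau_i},\sqrt{\gamma_{\min}}\big\}\le\sqrt{\gamma_i}\le\alpha_i\big(a\sqrt{\tau_i}+\sqrt L\big).
\]
Since $1+\sqrt{1+\alpha_i}\le\beta_0$ and the logarithm is concave,
\[
\alpha_i\tau_i=\tau_{i+1}-\tau_i,\qquad
\alpha_i\sqrt{\tau_i}\le\beta_0(\sqrt{\tau_{i+1}}-\sqrt{\tau_i}),\qquad
\alpha_i\le\kappa(\ln\tau_{i+1}-\ln\tau_i).
\]
Summing the resulting bounds on $\sqrt{\gamma_0}$ and $\sqrt{\gamma_{\min}}$ over $0\le i<k$ gives
\[
k\sqrt{\gamma_0}\le a\tau_k+\beta_0\sqrt{L\tau_k},\qquad
k\sqrt{\gamma_{\min}}\le\beta_0a\sqrt{\tau_k}+\kappa\sqrt L\ln\tau_k.
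\]
In each inequality, one term on the right is at least half of the left side. Solving for $1/\tau_k$ yields \eqref{eq:convex} and \eqref{eq:strong}.
\end{proof}

The proof of \eqref{eq:main} is now complete.

\section{Comparison with the Original Statements}
\label{sec:const}
\subsection{Constants in the error bounds}
We check that the argument also gives the particular constants of \cite{LSY}. These are defined for $A\ne0$. Let $\sigma=1/\nm{A^+}$ be the smallest nonzero singular value of $A$, let $g=\max_j\nm{\nabla f_j(0)}$, and let $R(s)=\sup\{\nm x:\min_jf_j(x)\le s\}$. Put
\begin{align*}
C_0(s,t)&=(g+Ls)(\nm{x_0}+s)+L(\nm{x_0}^2+s^2)+t\nm{Ax_0-b}\\
&\qquad+\gamma_0(\nm{v_0}^2+s^2)+\theta_0(\nm{\xi_0}^2+t^2),\\
C_1(s)&=(g+L\nm{x_0})(\nm{x_0}+s)+L(\nm{x_0}^2+s^2),\\
a_0&=C_0(\nm{\bar x},0)+C_1(\nm{\bar x})+\max_j|f_j(x_0)|,\\
a_1&=(1+\nm A/\sigma)R(a_0)+\nm b/\sigma,\qquad a_2=(La_1+g)/\sigma.
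\end{align*}
In place of $c_1$ and $c_2$, the theorems of \cite{LSY} have
\[
c_1^*=C_0(a_1,1+a_2),\qquad c_2^*=\max\{C_0(D,0),\,a_2c_1^*\}.
\]
Here $D$ is the supremum of $\min\{\nm u:u\in\Omega,\ F(u)=F(z)\}$ over the weakly Pareto optimal $z$ with $F(z)\le\ell$, for a certain vector $\ell$ with $\ell_j\ge f_j(x_0)+C_1(R(a_0))$.

Assumption~\ref{as:smooth} gives $\E_0(z,\zeta)\le C_0(\nm z,\nm\zeta)$ and $f_j(z)\le f_j(x_0)+C_1(\nm z)$. In particular $f_j(\bar x)\le a_0$, so every $z\in K$ satisfies
\[
\nm z\le R(a_0)\le a_1,\qquad\nm{Pz}\le a_1,\qquad F(z)\le\ell.
\]
Hence $M\le a_2$ and $c_1\le c_1^*$. Thus \eqref{eq:hyp} implies $\nm{Ax-b}\le c_1^*\varepsilon$ and $U(x)\ge-a_2c_1^*\varepsilon$.

A maximizer $z$ in Lemma~\ref{lem:gap} is weakly Pareto optimal, because a feasible point that improved every objective would increase $h(x;\cdot)$. So some $u\in\Omega$ has $F(u)=F(z)$ and $\nm u\le D$, and \eqref{eq:hyp} gives $U(x)=h(x;u)\le C_0(D,0)\varepsilon$. Theorems~\ref{thm:flow} and~\ref{thm:scheme} therefore hold with $c_1^*$ and $c_2^*$ as well.

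\subsection{Constant in the step size bound}
In \cite[Corollary 5.1]{LSY}, the maxima in \eqref{eq:convex} and \eqref{eq:strong} are replaced by sums, and $\bar\alpha$ is taken to be $\sqrt{\gamma_{\max}}(L+\nm A^2)^{-1/2}$. For $\theta_0\le1$ this value satisfies \eqref{eq:abar}, so Corollary~\ref{cor:theta} implies that statement.

For general $\theta_0$, the division by $\theta_0$ in \eqref{eq:abar} cannot be omitted. Take $L=1$, $\nm A=100$, $\gamma_0=10^4$ and $\theta_0=10^8$. Then $\alpha_0<100$, so $\theta_1/\theta_0>1/101$. The uncorrected value gives $\beta_0<3$, and the two terms in \eqref{eq:convex} would sum to less than $0.004$ at $k=1$. The correction does not change the orders $\mathcal O(1/k)$ and $\mathcal O(1/k^2)$.

\subsection{Hypotheses}
We have not used \cite[Assumption 3]{LSY}. Assumption~\ref{as:level} entered only through Lemma~\ref{lem:gap} and the compactness of $K\cap\Omega$, and it can be relaxed.
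\begin{remark}\label{rem:weak}
Theorems~\ref{thm:flow} and~\ref{thm:scheme} remain true if only the restrictions of the $f_j$ to $\Omega$ have bounded sublevel sets. In that case $K\cap\Omega$ is still compact, and we take $M=\nm{A^+}\max_{u\in K\cap\Omega,\,j}\nm{\nabla f_j(u)}$. Only the lower bound in Lemma~\ref{lem:gap} needs checking. If $p:=Px\in K$, test with $z=p$ as before. Otherwise $F(p)>F(\bar x)$. Given $j$, let $u$ be the last point on the segment from $\bar x$ to $p$ with $f_j(u)=f_j(\bar x)$. Then $u\in K\cap\Omega$ and $\dual{\nabla f_j(u),p-u}\ge0$, so
\[
f_j(x)-f_j(\bar x)\ge\dual{\nabla f_j(u),x-u}\ge\dual{\nabla f_j(u),x-p}\ge-M\nm{Ax-b}.
\]
Testing with $z=\bar x$ gives the claim.
\end{remark}

\section{Conclusion}
\label{sec:conc}
The convergence theorems of Luo, Shu and Yang reduce to two elementary facts: an exact penalty inequality for the objective gap, and a one-step inequality for the minimum of the objectives. The first does not involve the dynamics, so Lemma~\ref{lem:rate} applies to any primal-dual method for \eqref{eq:lcmop} that has an estimate of the form \eqref{eq:hyp}. As in \cite{LSY}, the continuous result concerns a given global solution. We have not addressed well-posedness of the flow or convergence of the trajectory itself.

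\end{document}
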